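# Load-Aware Spectrum Access with Many Channels: PLS-Complete on General Graphs, Polynomial Time at Bounded Density in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the load-aware spectrum access game of Xu et al., each of $N$ cells on an unweighted interference graph selects a prescribed number of $M$ identical channels. Best response finds a pure Nash equilibrium (NE) in time polynomial in $N$ and $M$, whereas an instance has only $\mathrm{poly}(N,\log M)$ bits. In this paper, we ask whether the loads alone can make an NE hard to find. It is proved that, with $M$ and the loads in binary, the problem is PLS-complete on general graphs. For cells at given positions in the plane, with a common interference range and bounded degree, we give a deterministic algorithm that finds an exact NE in time $\mathrm{poly}(N,\log M)$ for arbitrary loads. Its aggregate interference exceeds the optimum by at most any fixed fraction of the total load.

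**Index Terms**—Small cell networks, graphical game, potential game, local search, unit disk graph.

## I. Introduction

Small cells carry unequal traffic and so need unequal shares of the spectrum. Xu et al. [1] modeled this by a graphical game in which each cell selects as many channels as its load. They showed that it is an exact potential game, and that best response converges in finitely many steps.

However, the resulting bound is proportional to the number of channels. Dividing the same band more finely adds only a few bits to the instance, yet it can slow best response in proportion, even with six cells (Section IV). This raises a question that does not arise in single-channel games: *do loads act like weights?* That is, can they make an unweighted game as hard as a weighted one?

The answer depends on the geometry. The contributions of this paper are:

1) On general unweighted graphs, with $M$ and the loads in binary, finding a pure NE is complete for the local search class PLS [2].
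2) On unit disk graphs of bounded degree with given positions, an exact NE can be found in time $\mathrm{poly}(N,\log M)$. For any fixed $\zeta>0$, its aggregate interference is within $\zeta$ times the total load of the optimum.

To our knowledge, only the pseudo-polynomial bound was known in either case. The differences from the closest work are as follows. i) The hardness results for cut games in [3], [4] use exponentially large edge or vertex weights. Here every collision costs one unit. ii) The polynomial algorithms for matroid and integer-splittable congestion games [5], [6] take an explicit list of resources, on each of which all users interact. iii) The distributed algorithm of Balliu et al. [7] treats local potential problems with finite label sets, and gives no $\mathrm{poly}(\log M)$ bound on computation.

Several tools are borrowed. Raising an improvement threshold from phase to phase comes from [7]. Inequality (6) below is an additive analogue of the guarantee of the certified algorithms of Makarychev and Makarychev; see [8]. Confining exceptions to logarithmic components follows Beck [9]. The reduction uses local computation traces [10], [11] and the conflict graph of [12].

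Section II formulates the problem, and Section III proves the two results. Section IV gives an example and discusses the limitations. Section V concludes.

## II. System Model and Problem Formulation

Let $\mathcal G=(\mathcal N,E)$ be a simple graph on $N$ cells, and let $\mathcal J_v$ be the neighbor set of cell $v$. Cell $v$ has a load $K_v\in\{1,\dots,M\}$. It selects $a_v\subseteq\{1,\dots,M\}$ with $|a_v|=K_v$ so as to minimize

$$s_v=\sum_{w\in\mathcal J_v}|a_v\cap a_w|.$$

The aggregate interference is $I=\sum_v s_v$, with minimum $I^*$. A unilateral move changes $I/2$ by exactly the change in the mover's cost [1]. A network is *geometric* if its cells have given rational positions in the plane and two cells are adjacent exactly when their distance is below $d_0$.

A *swap* replaces one channel of one cell. Since costs are additive over channels, a profile is a pure NE if and only if no swap lowers $I$.

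The *pattern* of a channel is the set of cells using it. As channels are interchangeable, we write a profile as a list of patterns with binary multiplicities. An improving swap can be found by comparing pairs of patterns. The problem is:

$$P1:\quad\text{given }\mathcal G\text{, and }M,(K_v)\text{ in binary, output a pure NE as such a list.}$$

## III. Complexity of the Game and Equilibrium Algorithm

### A. General Interference Graphs

**Theorem 1.** *Problem P1 is PLS-complete.*

The reduction stores binary words on channels, in bands of geometrically decreasing size. A band fills up when a word with a better prefix is found, and the load constraints then erase the outdated words in the smaller bands. We first prepare the source problem and a way to distinguish channels. Words are ordered lexicographically.

**Lemma 1** (cf. [10], [11])**.** *The following problem is PLS-hard. We are given constraints on $y\in\{0,1\}^n$, each on at most four bits, and call $y$ valid if it satisfies them all. We are also given a valid $y^0$ and a map $S$ whose output bits each depend on boundedly many input bits. Find a valid $y$ such that $S(y)$ is invalid or $S(y)\le y$.*

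*Proof:* The PLS-complete problem ITER [13] gives a circuit $C$ with $C(0)>0$ and asks for $x$ with $C(x)>x$ and $C(C(x))\le C(x)$. Take a fan-in-two circuit computing $C(x)$ and the test $C(x)>x$, with its gates in topological order. Call $y=(x,w,u,w')$ valid if:

- $w$ lists the gate values on input $x$, and the test holds;
- $u$ has one bit per gate and has the form $1\cdots10\cdots0$;
- whenever $u_i=1$, the bit $w'_i$ obeys its gate equation for the input $C(x)$, which is read from $w$.

If the last bit of $u$ is 0, then $S$ shifts a 1 into $u$ and recomputes each bit of $w'$ from its predecessors. This gives a larger valid word. Otherwise $S(y)=(C(x),w',0,0)$, which is larger, and is valid unless $x$ solves ITER. The input $x=0$ gives $y^0$. ∎

**Definition 1 (Signed and banded games).** In a *signed game*, each cell lies on side $+$ or side $-$. The *score* of a channel for $v$ is the number of its opposite-side neighbors on that channel minus the number of its same-side neighbors on it. Each cell wants $K_v$ channels of highest score. A *banded game* also has disjoint bands of channels, with sizes given in binary. Each cell may use only specified bands, containing at least $K_v$ channels in total. On each of them an integer *bias*, given in unary, is added to its score.

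A signed game is the game of Section II after each $-$ cell's selection is replaced by its complement.

**Lemma 2.** *For every $\nu\ge1$ there is a signed network of size $\mathrm{poly}(\nu)$, called an anchor, with $\nu$ terminal cells on each side and the following property. Suppose that all its cells have the same load $K$, and that only terminals have outside neighbors, at most $\nu$ each. Then in every NE all its cells select the same set.*

*Proof:* Put $e=2\nu+1$, $x=5e(\nu e+1)$ and $y=\nu x+1$. Completely join a set $X$ of $x$ cells on side $+$ to a set $Y$ of $y$ cells on side $-$. Call $e$ cells of $X$ *exposed*. Of these, $\nu$ are the $+$ terminals. The other $\nu+1$ are completely joined to $\nu$ new cells, the $-$ terminals.

Let $\xi(c)$ and $\eta(c)$ count the cells of $X$ and $Y$ on channel $c$. Cells of $Y$ have score $\xi$, and unexposed cells of $X$ have score $\eta$. For an exposed cell, score differences are within $\nu$ of those of $\eta$. It therefore suffices to show that $Y$ is unanimous: then $X$ follows $Y$, and the $-$ terminals follow $X$.

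Let $C_1=\{\eta=y\}$ and $C_0=\{\eta=0\}$, and suppose that the set $C$ of remaining channels is nonempty. On $C$, the score $\xi$ equals its $K$th largest value $\theta$. Put $\alpha=(K-|C_1|)/|C|\in(0,1)$. Complementing all selections if necessary, assume $\alpha\le1/2$.

Each cell of $Y$, and each unexposed cell of $X$, takes $C_1$ and an $\alpha$ fraction of $C$. Hence

$$0<\alpha(x-e)\le\theta\le\alpha(x-e)+e\le\tfrac34(x-e).$$

So every channel of $C$ is omitted by some unexposed cell. If $\theta'$ is the $K$th largest value of $\eta$, then $\eta\le\theta'$ on $C$, with equality wherever an unexposed cell is present. Let $\pi$ be the fraction of $C$ on which one is present. Averaging over $C$ gives

$$\pi\theta\ge\alpha(x-e),\qquad \pi\theta'\le\alpha y\le\theta'.\tag{1}$$

Thus $\theta'\le3y/4<y-\nu$. The exposed cells therefore take all of $C_1$, and $1\le\theta\le\alpha x$. Now $\theta'\ge y/x>\nu$, so they also avoid $C_0$. Hence $\theta=\alpha x$ and $\alpha y=\nu\theta+\alpha$.

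By (1) and integrality, $\theta'\ge\nu\theta+1$ and $1-e/x\le\pi<1$. Since $\pi<1$, we have $\theta\le e$. Finally, (1) yields $(1-e/x)(\nu\theta+1)\le\nu\theta+\frac12$. This implies $x\le2e(\nu e+1)$, a contradiction. ∎

**Lemma 3.** *Finding an NE of a banded game reduces to P1 in polynomial time.*

*Proof:* Add a common constant to the biases so that all exceed twice the number of cells. The restriction to specified bands is then enforced by giving bias zero elsewhere.

For band $b$, of size $k_b$, create an *inner* anchor with load $k_b$. Realize a bias $h$ on this band by joining the cell to $h$ opposite-side terminals. It remains to make the inner anchors select disjoint sets.

Create *outer* anchors with loads $\lambda_b=k_b+\sum_{b'<b}\lambda_{b'}$, and take $M$ larger than every load. Let $H$ exceed twice the number of original and inner cells. Join each cell of inner anchor $b$ to $H$ opposite-side terminals of outer anchor $b$, and to $H$ same-side terminals of each outer anchor $b'<b$. Polynomial values of $\nu$ suffice at both stages.

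By Lemma 2, each outer anchor selects a single set $\Lambda_b$. Inner anchor $b$ is then confined to $\Lambda_b\setminus\bigcup_{b'<b}\Lambda_{b'}$. This set has at least $k_b$ channels, and the outer anchors add a constant to all scores on it. Apply Lemma 2 within each of these disjoint sets. ∎

We now build a banded game from an instance of Lemma 1. Its cells come in *classes*, which are independent sets of cells with the same side, load and biases.

**Registers.** Level $j\in\{1,\dots,n\}$ has three bands $B_j^1,B_j^2,B_j^3$ of size $\kappa_j=4^{n-j}$, with union $B_j$. It also has three *registers*. A register has one *group* of classes, called *tiles*, for each bit and for each constraint.

- The group of a constraint has a tile for each of its at most 16 satisfying assignments.
- The group of bit $i$ has tiles "$y_i=0$" and "$y_i=1$", except that "$y_j=0$" is omitted.

Two tiles of a register *conflict* if they disagree on a bit. For $i<j$, the tile "$y_i=0$" of register $r$ is a class $Z_i^r$ shared by all levels $j>i$, called a *token* of level $i$. Tokens $Z_i^r$ exist for all $i\le n$ and $r\le3$. All other tiles are private to their register.

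**Controller.** Consider the following function of $3n$ input words, one per register. Let $y^*$ be the largest valid word among the inputs and $y^0$. For each tile of each register, output whether it agrees with $z=S(y^*)$.

Validity, comparison and selection of a maximum have constant depth with unbounded fan-in. So this function has a polynomial-size layered NOR circuit of constant depth. Number its layers $2,\dots,D$, with the inputs in layer 2 and $D\ge3$. Make each input the negation of its own gate in a new layer 1. There are two further single-channel bands, $\top$ and $\bot$, and a gate is true when it is on $\top$.

**Classes.** Let $Q$ be an even integer, 100 times the number of classes in the table below. Put

$$m=Q^{D+4},\quad g_\ell=mQ^{D+1-\ell},\quad p=Qg_0,$$
$$t_j=4p+10(n-j),\quad T_i=110p(n+1-i).$$

At level $j$, the tiles in the group of a bit $i<j$ have size $T_i$, and all other tiles have size $T_0$. Let $\Sigma_j$ be the sum of these sizes, one per group of a register.

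| Class | Side | Size | Load | Bands and biases |
|---|---|---|---|---|
| Private tile of level $j$ | $+$ | as above | $3\kappa_j$ | $B_j:-1$ |
| Token $Z_i^r$ | $+$ | $T_i$ | $\kappa_i$ | $B_i^r:-4$; $B_j\ (j>i):-1$ |
| Lock, one per register | $-$ | $t_j$ | $3\kappa_j$ | $B_j:1-\Sigma_j$ |
| Pair lock, one per pair of registers in a level | $-$ | 1 | $3\kappa_j$ | $B_j:3-2\Sigma_j$ |
| Flag, one per level | $+$ | $4p$ | $3\kappa_j$ | $B_j:-2p$ |
| Read head, one per register | $+$ | $p$ | 1 | $B_j:-2p$ |
| Write head, one per level | $+$ | $p$ | 1 | $B_j:2p$ |
| Hub, one per head | $-$ | 1 | 1 | $B_j:0$ |
| Reader, one per tile "$y_i=1$" (of size $T$) | $-$ | $g_0$ | 1 | $B_j:g_0-p-T$; $\bot:g_0/2$ |
| Gate in layer $\ell$ | $-$ | $g_\ell$ | 1 | $\bot:p$; $\top:p+b$ |
| Writer, one per tile of each register | $-$ | $m$ | 1 | $B_j:1-p$; $\top:2m$ |

Here $b=-g_0/2$ in layer 1, and $b=1-(k-1)g_{\ell-1}$ for a later gate with $k$ inputs. The following classes are completely joined:

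- conflicting tiles;
- each lock and pair lock to the tiles of its registers;
- each lock of level $j$ to $Z_j^1,Z_j^2,Z_j^3$, the flag, and its register's read head;
- each flag to its write head, and each head to its hub;
- each reader to its tile, its read head and its layer-1 gate;
- each later gate to its inputs;
- each writer to its write head and its output gate.

Finally, split each writer into $m/2$ pairs and its tile into $m/2$ equal parts, and join each pair to one part. A tile cell then sees two cells of this writer, and a writer cell sees at most $2T_0/m\le m$ tile cells. The number of cells is polynomial.

Each cell also receives a private band with bias zero and size equal to its load. In an NE, therefore, no cell uses a channel of negative score. Moreover, a cell with at most $K_v$ channels of positive score uses all of them. This last fact always applies to private tiles, locks, pair locks and flags.

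Fix an NE. For a channel $c\in B_j$, let $d_r$ be $\Sigma_j$ minus the number of tile cells of register $r$ on $c$. Let $f_r$ count the lock and pair-lock cells of that register on $c$. We use the following terms.

- Register $r$ is *complete* on $c$ if $d_r=0$. The channel is *sealed* if some register is complete on it.
- The tokens of a level are *free* if each of their cells uses every channel of positive score. They are *absorbed* if none of their cells uses a channel of a later level.
- Level $j$ is *regular* if, for each $i<j$, the tokens of level $i$ are free or absorbed.

**Lemma 4.** *Let $c\in B_j$.*

*(a) We have $d_r\ge0$. If $f_r\ge1$, exactly one tile of each group of register $r$ is present on $c$, and these tiles spell a valid word $y$ with $y_j=1$.*

*(b) If level $j$ is regular, then each register is complete with its whole lock on $c$, or is incomplete with $f_r\le1$. The whole flag is on $c$ if $c$ is sealed, and none of it otherwise.*

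*(c) The tokens of a regular level are free if none of its channels is sealed, and absorbed if all are.*

*Proof:* (a) The positive contributions to a tile cell's score total at most $t_j+4+g_0\le6p$. So a *heavy* tile, one with more than $6p$ cells on $c$, excludes all conflicting tiles. A group without a heavy tile has at most $96p$ cells on $c$.

Thus $d_r\ge0$, and a group without a heavy tile forces $d_r\ge T_{j-1}-96p=T_j+14p$. The lock's score is at most $1-d_r+T_j+4p+p$, since only one token of level $j$ may use $c$. A pair lock's score is $3-d_r-d_s$. Both would then be negative. Hence $f_r\ge1$ requires a heavy tile in every group, and heavy tiles do not conflict.

(b) If $f_r\ge2$, all cells of the tiles in (a) have positive score. Any token among them is not absorbed, so it is free. Hence $d_r=0$. Conversely, $d_r=0$ gives the lock a positive score. The flag's score is therefore at least $-2p+4p-p>0$ on sealed channels, and at most $-2p+3<0$ on the others.

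(c) If no channel is sealed, a token of level $j$ has score at most $-4+3$ on its own band. Its positive channels number at most $\sum_{i>j}3\kappa_i<\kappa_j$, so it is free. If all are sealed, it has score at least $t_j-4$ on the $\kappa_j$ channels of its own band. At later levels its score is at most $t_{j+1}+3<t_j-4$, so it is absorbed. ∎

**Lemma 5.** *(a) Every gate in layers $2,\dots,D$ is unanimous, and the outputs are correct for the input words held in layer 2.*

*(b) If a regular level has a sealed channel, then some input word is spelled by a complete register of that level.*

*(c) Suppose that level $j$ is regular, that $z$ is valid with $z_j=1$, and that the tokens of each level $i<j$ with $z_i=0$ are free. Then every channel of $B_j$ is sealed.*

*Proof:* (a) A gate cell has positive score on $\bot$, so it uses $\top$ or $\bot$. A layer-2 cell has an even number of neighbors, all of them gate cells, and its $b$ is odd. Its two scores thus differ by an odd number, which is common to its class. So layer 2 is unanimous.

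Now take a gate in a layer $\ell\ge2$ whose inputs are unanimous, with $k'$ of them true. Its score on $\top$ minus its score on $\bot$ is $1+(1-2k')g_{\ell-1}$, up to an error below $g_{\ell-1}/2$ from the classes it feeds. It therefore computes NOR.

Before (b) and (c), we locate the heads of a regular level. A *candidate* for a read head is a channel on which its register is complete. A candidate for the write head is an unsealed channel. Ignoring the hub, readers and writers, Lemma 4(b) gives a head the same positive score on all candidates, and at most $1-2p$ elsewhere in $B_j$. The ignored cells add less than $p$. So the head avoids the non-candidates in $B_j$, and lies entirely on candidates if there are any.

In that case the hub sits on a channel $c$ with the most head cells. A reader or writer has negative score on every channel of $B_j$ holding at most $p/2$ cells of its head, so within $B_j$ it can only be on $c$. Thus $c$ is the unique best channel for the head, and the whole head is there.

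(b) Some read head sits on a channel $c$ where its register is complete. A reader's score on $c$ is $g_0$ if its tile is present, and negative otherwise. Its score on $\bot$ lies in $(0,g_0/2]$. So it is on $\bot$ exactly when its bit is 0. Layer 1 then holds the negated word, and layer 2 holds the word.

(c) Otherwise the write head sits on an unsealed channel $c$. A writer's score there lies in $[1,m+1]$. Its score on $\top$ is $2m$ if its output gate is false, and negative if it is true. So exactly the writers of tiles agreeing with $z$ are on $c$.

No flag, read head, reader or token of level $j$ is on $c$. The locks and pair locks thus have scores exactly $1-d_r$ and $3-d_r-d_s$. Also $d_r\ge1$ and $f_r\le1$ for all $r$.

If $f_r=0$, the tiles disagreeing with $z$ have negative score and are absent. Those agreeing with $z$ then have score 1 and are fully present, contradicting $d_r\ge1$. Hence $f_1=f_2=f_3=1$.

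Since three is odd, some register, say 1, has a cell of its own lock on $c$, and so $d_1=1$. Either register 2 also has one, or the pair lock of registers 2 and 3 is present and $d_2+d_3\le3$. In both cases $d_s=1$ for some $s\ne1$. The pair lock of registers 1 and $s$ then has score 1 and is present. This gives $f_1\ge2$, a contradiction. ∎

*Proof of Theorem 1:* The word $y^*$ can be computed from layer 2 of an NE. We show that it solves the problem of Lemma 1. Suppose instead that $z$ is valid and $z>y^*$, and let $k$ be the first position where they differ. We claim that, for all $j\le k$, level $j$ is regular and

$$y^*_j=0\Rightarrow\text{no channel of }B_j\text{ is sealed},\qquad z_j=1\Rightarrow\text{all are sealed}.\tag{2}$$

Assume this for all $i<j$. By Lemma 4(c), the tokens of level $i$ are free if $y_i^*=z_i=0$, and absorbed if $y_i^*=z_i=1$. So level $j$ is regular, and Lemma 5(c) gives the second implication.

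If $B_j$ has a sealed channel, Lemmas 4(a) and 5(b) give a valid input word $y$ with $y_j=1$. For $i<j$ with $y_i^*=1$, the tokens of level $i$ are absent from $B_j$, so $y_i=1$. As $y\le y^*$, this forces $y^*_j=1$. The claim follows.

At $j=k$, the two implications in (2) contradict each other. With Lemma 3, this proves hardness.

For membership, put $\Lambda=3N|E|+2N+1$, and minimize $3I/2$ plus the list length over lists of at most $\Lambda+2$ patterns. An initial list is given by $a_v=\{1,\dots,K_v\}$.

For a list of length at most $\Lambda$, the local step is an improving swap. It lowers $I/2$ by at least one and adds at most two patterns.

For a longer list, relax the multiplicities and take a basic solution minimizing $I$, which uses at most $N+1$ patterns. Round down, and place the remaining loads on the at most $N$ freed channels. The new list has at most $2N+1$ patterns, and $I/2$ rises by at most $N|E|$. Both steps lower the objective, so every local optimum is an NE. ∎

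### B. Equilibrium Algorithm for Geometric Networks

The key idea is to charge a small price for changing a selection. A minimizer of interference plus price is close to an NE, but it solves a linear program of exponential size. We arrange for changes to be slightly cheaper on sparse islands, located differently in different parts of the spectrum. The minimizer then makes all its changes inside small components, where patterns can be enumerated.

Fix the degree bound $\Delta\ge1$ and a rational $\zeta\in(0,1]$, and scale to $d_0=1$. Distances below are in the maximum norm. Let $\Gamma(v,s)$ be the set of cells within distance $s$ of $v$. A square of side $1/2$ holds a clique, so

$$|\Gamma(v,s)|\le\phi(s):=(\Delta+1)(4s+1)^2.$$

Put $\epsilon=\zeta/22$ and $\rho=\Delta/(\Delta+\epsilon)$, and fix an integer $R$ with $\rho^R\phi(R)<1$. Let $L\ge R+2$ be a sufficiently large integer constant, and put $q=L^{-3}$.

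**Definition 2 (Fractional profile).** Regard the spectrum as a nonatomic probability space. A fractional profile is a random vector $X\in\{0,1\}^{\mathcal N}$ with $\mathbb EX_v=K_v/M$. Write

$$F(X)=\mathbb E\sum_{vw\in E}X_vX_w,\qquad\delta_U(X,Y)=\sum_{v\in U}\Pr(X_v\ne Y_v),$$

and $\delta=\delta_{\mathcal N}$. For an ordinary profile, $I=2MF$.

**Definition 3 (Stability and steps).** $X$ is *$(\beta,\gamma)$-stable on $U$* if $F(X')\ge F(X)-\beta\delta(X,X')-\gamma$ for every fractional profile $X'$ that agrees with $X$ outside $U$. $Y$ is a *$\beta$-step from $X$* if, for every $U$, resetting $Y$ to $X$ on $U$ raises $F$ by at least $\beta\delta_U(X,Y)$.

**Lemma 6.** *Let $0\le\beta\le1$. Suppose that $X$ is $(\beta,\gamma)$-stable on $\Gamma(v,s+L)$ and that $Y$ is a $(\beta+\epsilon)$-step from $X$. Then*

$$\delta_{\Gamma(v,s)}(X,Y)\le\gamma':=\gamma/\epsilon+\rho^L\phi(s+L),$$

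*and $Y$ is $(\beta,\gamma+(2\Delta+1)\gamma')$-stable on $\Gamma(v,s-1)$.*

*Proof:* Let $D_k=\delta_{\Gamma(v,k)}(X,Y)$. For $s\le k<s+L$, exchange $X$ and $Y$ on $U=\Gamma(v,k)$. This preserves all loads, and raises $F(X)+F(Y)$ by

$$-\sum_{uw\in E,\ u\in U,\ w\notin U}\mathbb E(X_u-Y_u)(X_w-Y_w)\le\Delta(D_{k+1}-D_k).\tag{3}$$

By the hypotheses, the rise is at least $\epsilon D_k-\gamma$. Hence $D_k-\gamma/\epsilon\le\rho(D_{k+1}-\gamma/\epsilon)$, and iteration gives the first claim.

Next, let $Y'$ agree with $Y$ outside $U=\Gamma(v,s-1)$. Let $X'$ equal $Y'$ on $U$ and $X$ elsewhere. The differences $F(Y')-F(Y)$ and $F(X')-F(X)$ involve only edges inside $\Gamma(v,s)$, so they differ by at most $2\Delta\gamma'$. Also $\delta(X,X')\le\delta(Y,Y')+\gamma'$. The stability of $X$ now gives the second claim. ∎

For $t=1,2,3$, grid $t$ consists of the horizontal and vertical lines at coordinates congruent to $10Lt$ modulo $30L$. A *block* is the set of cells in one square that are at distance at least 1 from the lines. Different blocks of a grid are nonadjacent.

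---

**Algorithm 1: Equilibrium computation for geometric networks**

1) Draw the bits $X_v^0$ independently with means $K_v/M$. Independently, *mark* each cell with probability $q$.

2) For $t=1,2,3$, choose a fractional profile $X^t$ minimizing $F(X^t)+t\epsilon\,\delta(X^{t-1},X^t)$, changing only cells in blocks of grid $t$. Put $X=X^3$.

3) Realize steps 1 and 2 on polynomially many slices of spectrum, as in Lemma 7.

4) Let $\beta_v=4\epsilon$ where $\Gamma(v,R)$ contains a marked cell, and $\beta_v=5\epsilon$ elsewhere. Find a fractional profile $Y$ minimizing
$$F(Y)+\mathbb E\sum_v\beta_v|Y_v-X_v|.\tag{4}$$

5) Round $Y$ to $M$ channels or, if the total load is small, take a blockwise optimum instead (both are specified below). Make improving swaps until none remains.

---

Step 2 separates into one linear program of bounded size per block. Its variables give the joint law of the old pattern on the block and its neighbors, and the new pattern on the block. We realize its solution with one uniform *seed* in $\mathbb R/\mathbb Z$, attached to a cell of the block. Each initial bit and each mark also has a seed. Every seed is used only through a partition into boundedly many intervals, whose endpoints are computable in polynomial time.

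At a point of the spectrum, call $v$ *bad* if it is marked, or if the value taken by $X$ on $\Gamma(v,R)$ has probability below $q$. Then

$$\Pr(v\text{ is bad})\le q_1:=q(1+2^{\phi(R)}).$$

Call a cell *active* if it is within distance $2R$ of a bad cell.

**Lemma 7.** *In deterministic polynomial time, steps 1 and 2 can be realized on a spectrum cut into $N^{O(1)}$ slices so that:*

- *the seeds within distance $100L$ of any cell are independent and uniform;*
- *on each slice, the profiles and marks are constant, and the active cells induce components of size $O(\log N)$.*

*In particular, each minimization in step 2 remains exact.*

*Proof:* The joint law in a block's program, and the badness of a cell, each depend only on seeds within distance $100L$ of one cell. So the last assertion follows from the first.

Color the seeds with boundedly many colors so that seeds within distance $200L$ have different colors. Give seed $a$, of color $\chi(a)$, the value $\omega_a+u_{\chi(a)}$. Here $u$ is a uniform point of a torus of bounded dimension, which serves as the spectrum. The offsets $\omega_a$ are fixed multiples of $1/h$, for a constant $h$. The first assertion holds for all offsets.

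Cut each axis at all interval endpoints, translated by all multiples of $1/h$. This gives $N^{O(1)}$ slices, independent of the offsets, on which the profiles and marks are constant.

Now choose the offsets independently and uniformly, and fix a slice. Each seed falls in each of its intervals with probability within $1/h$ of the interval's length. For a large enough constant $h$, each cell is thus bad with probability at most $2q_1$. These events are independent for cells pairwise more than $200L$ apart.

Suppose that an active component has at least $k\phi(202L)$ cells. Among the bad cells within distance $2R$ of it, take a maximal family with pairwise distances above $200L$. Every cell of the component is within $202L$ of this family. The family therefore has at least $k$ members, and is connected when cells within distance $405L$ are linked.

That linking graph has at most $N(4\phi(405L))^k$ connected $k$-sets. For large $L$ we have $16\phi(405L)q_1\le1$. So the expected number of separated, connected, entirely bad $k$-sets, summed over slices, is at most $N^{O(1)}2^{-k}$. This is below 1 for some $k=O(\log N)$.

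There are polynomially many such events, each depending on $O(\log N)$ offsets with $h$ possible values. Their conditional probabilities can be computed by enumeration. The method of conditional expectations then finds offsets avoiding them all. ∎

**Lemma 8.** *Almost surely, a minimizer $Y$ of (4) differs from $X$ only at active cells.*

*Proof:* Fix $v$. Each of its two coordinates is at distance below $5L$ from the lines of at most one grid. So $\Gamma(v,4L)$ lies in a block of some grid $t$, and $X^t$ is $(t\epsilon,0)$-stable there. By minimality, each later profile, including $Y$, is a $(t+1)\epsilon$-step from its predecessor. At most three applications of Lemma 6 give

$$\delta_{\Gamma(v,R)}(X,Y)=O(L^2\rho^L)<q^2\tag{5}$$

for large $L$. The implied constant depends only on $\Delta$ and $\epsilon$.

Suppose that $v$ is inactive and $Y_v\ne X_v$ on a set $\Omega_1$ of positive measure. We may assume that $X=x$ and $Y=y$ are constant there. On $\Omega_1$, all prices in $\Gamma(v,R)$ equal $5\epsilon$.

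Since $v$ is not bad, the restriction of $x$ to $\Gamma(v,R)$ has probability at least $q$. It occurs together with a mark at $v$ with probability at least $q^2$. By (5), there is a set $\Omega_2$ of positive measure on which $v$ is marked and $X=Y=x$ on $\Gamma(v,R)$. There, all prices in $\Gamma(v,R)$ equal $4\epsilon$. Shrink these two disjoint sets to equal measure.

Let $D_s$ count the cells of $\Gamma(v,s)$ at which $x\ne y$. For $s<R$, exchange the values of $Y$ on $\Gamma(v,s)$ between $\Omega_1$ and $\Omega_2$. Loads are preserved. Per unit of measure, the price falls by $\epsilon D_s$, while $F$ rises by at most $\Delta(D_{s+1}-D_s)$, as in (3). Minimality gives $D_s\le\rho D_{s+1}$. Hence $1\le D_0\le\rho^R\phi(R)<1$, a contradiction. ∎

**Theorem 2.** *Fix $\Delta$ and $\zeta\in(0,1]$. For geometric networks of maximum degree at most $\Delta$, with arbitrary $M$ and loads, Algorithm 1 deterministically finds a pure NE with*

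$$I\le I^*+\zeta\sum_vK_v.$$

*Its running time is polynomial in $N$, $\log M$ and the bit length of the positions.*

*Proof:* Problem (4) is a finite linear program in the mass of each pattern on each slice. By Lemma 8, forbidding changes at inactive cells does not alter its minimum.

On a slice, the objective and the loads are then additive over the active components. It suffices to choose one distribution of patterns for each slice and component. By Lemma 7, this linear program has polynomial size. Couple the components of a slice by using one common uniform variable. This gives a minimizer $Y$ with a polynomial number $P$ of patterns.

Minimality and the triangle inequality give, for every fractional profile $Z$,

$$F(Z)\ge F(Y)-5\epsilon\,\delta(Y,Z).\tag{6}$$

As the spectrum is nonatomic, this holds for every coupling of $Y$ and $Z$.

Lay out the patterns of $Y$ as $P$ intervals of $[0,1)$, and cut $[0,1)$ into $M$ equal channels. At most $P$ channels contain a breakpoint. Keep the others, and place the remaining integer loads arbitrarily on these. The resulting profile $A$ satisfies $MF(A)\le MF(Y)+P|E|$ and $M\delta(Y,A)\le NP$.

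Each improving swap lowers $MF$ by at least 1 and raises $M\delta(Y,\cdot)$ by at most 2. After $\sigma$ swaps, (6) gives

$$\sigma\le P|E|+5\epsilon(NP+2\sigma).$$

Since $\epsilon\le1/22$, an exact NE is reached within $2P|E|+NP$ swaps.

Taking an optimal profile for $Z$ in (6), and using $M\delta(Y,Z)\le2\sum_vK_v$, we obtain

$$I\le I^*+20\epsilon\sum_vK_v+2P|E|.$$

This proves the theorem when $P|E|\le\epsilon\sum_vK_v$.

Otherwise the total load is polynomial, and step 5 uses grid shifting [14]. Let $k=\lceil2\Delta/\epsilon\rceil$, and shift a grid of period $2k$ diagonally by $0,2,\dots,2k-2$. A cell lies outside the blocks for at most two shifts. For some shift, these cells carry at most an $\epsilon/\Delta$ fraction of the load.

Optimize each block in isolation. This is an integer program with boundedly many variables, which is solvable in polynomial time [15]. Placing the other cells arbitrarily gives $I\le I^*+2\epsilon\sum_vK_v$. At most $\Delta\sum_vK_v$ improving swaps then reach an NE. ∎

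## IV. Example and Discussion

To see that best response does not itself give Theorem 2, place six cells on a $2\times3$ grid with spacing $0.9d_0$. Use the signed form with checkerboard sides, so that every neighbor adds to the score. Let $M=2m$, and let each cell break ties among its best responses in favor of low channel indices in this form.

The four left cells have load $m$ and select $H=\{m+1,\dots,2m\}$. Each has two neighbors selecting $H$ and at most one other neighbor, so they never move. The right cells $v,w$ have loads $m,m+1$. Consider the profiles

$$a_v=\{1,\dots,m-i\}\cup\{m+1,\dots,m+i\},\qquad a_w=a_v\cup\{m+i+1\}$$

for $0\le i<m$. Only $v$ can improve, and it replaces $m-i$ by $m+i+1$. If $i<m-1$, only $w$ can then improve, and its best response produces profile $i+1$. From $i=0$, the autonomous best response algorithm of [1] with this tie rule therefore makes exactly $M-1$ updates, whatever the contention outcomes.

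The scope of the two theorems is as follows.

- The graphs in Theorem 1 have unbounded degree and are not geometric. Their number of channels is superpolynomial in $N$, as it must be, since improving swaps stop within $M|E|$ steps.
- Algorithm 1 is centralized, and its exponent depends heavily on $\Delta$ and $\zeta$. It establishes tractability and is not proposed as a protocol.
- Neither theorem settles geometric networks of unbounded degree, or general graphs of bounded degree.

## V. Conclusion

In this paper, we studied the load-aware spectrum access game with loads and channel count written in binary. On general graphs, loads do act like weights: finding a pure NE is PLS-complete although every collision has unit cost. On geometric networks of bounded degree, an exact NE within any fixed fraction of the total load of the optimum can be found in polynomial time, however finely the spectrum is divided.
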